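\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{Conformal prediction for continuous treatments:\\ a short coverage proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schr\"oder et al.\ state two finite-sample coverage theorems for potential outcomes of continuous treatments, one for known and one for estimated propensity scores. Their proofs rest on Lagrangian duality, KKT conditions, monotonicity lemmas, and invexity. We make three contributions. (1)~We prove the guarantee for known propensity scores in a few lines, using only that the optimizer is feasible. The test weight must be evaluated at the treatment actually received; read literally, the printed statement fails. (2)~We show that the theorem for estimated propensity scores is false, so that no proof of it at full strength exists. Its intervals can have arbitrarily small coverage, and, under its hypotheses, every valid interval has infinite expected length. (3)~We obtain a corrected theorem from the same few lines. It covers smoothed interventions under the original assumptions, and hard interventions under an explicit H\"older bound.
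\end{abstract}

\section{Introduction}

Conformal prediction (CP) turns an arbitrary regression model into prediction intervals that are valid at every sample size. Schr\"oder et al.~\cite{S} apply CP to potential outcomes of continuous treatments. Their Theorem~4.2 concerns soft interventions with a known propensity score. Their headline result, Theorem~4.5, concerns hard interventions with an estimated one.\footnote{Statement numbers with a decimal point refer to the NeurIPS 2025 version of \cite{S}.}

\emph{Motivating example:} A hospital has records of past doses and outcomes, and it wants a 90\% interval for a new patient's outcome. Under a \emph{soft} intervention, the dose is drawn from a new dosing policy. Under a \emph{hard} intervention, it is set to a value $a^*$ that no earlier patient has received exactly.

A coverage proof must overcome three obstacles. \textbf{Challenge~(a):} the intervention changes the law of the treatment. \textbf{Challenge~(b):} the size of this change is known only up to the error of the propensity estimate. \textbf{Challenge~(c):} a hard intervention has no density with respect to the observed policy. We handle (a) by observing that the constraint implicit in the optimization problem of \cite{S} is already the coverage inequality. Challenge~(b) then needs a comparison of odds, and (c) needs the triangle inequality together with one additional assumption.

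\textbf{Our contributions:} (1)~We give a short, self-contained proof of coverage for known propensity scores, for the same optimization problem and threshold as in \cite{S} (Lemma~\ref{lem:main} and Theorem~\ref{thm:known}). (2)~We do \emph{not} prove Theorem~4.5 as printed. We refute it and show that no other informative interval can take its place (Propositions~\ref{prop:false} and~\ref{prop:impossible}). We also show that Theorem~4.2 must be read as in its proof (Proposition~\ref{prop:literal}). (3)~We prove a corrected theorem for unknown propensity scores (Theorem~\ref{thm:unknown}).

\section{Related Work}

\textbf{CP through quantile regression:} The optimization problem in \cite{S}, and the rule of thresholding its last coordinate $\eta_{n+1}$, are due to Gibbs, Cherian, and Cand\`es~\cite{GCC}. The proof of their Proposition~4 is the closest earlier argument. It treats the non-randomized set through stationarity of the Lagrangian and complementary slackness, and \cite{S} follows this route, adding a monotonicity lemma. For a \emph{randomized} set, Gibbs et al.\ write the coverage gap as a weighted mean of $\eta_{n+1}$ and average over the indices. We borrow that averaging step. Our simplification is that feasibility and one pointwise inequality replace everything else. No primal problem, multipliers, case distinction for ties, monotonicity, or randomization remain.

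\textbf{Weighted CP:} Tibshirani et al.~\cite{TBCR} calibrate with weighted quantiles under a known covariate shift. The validity of such methods reduces to a deterministic weighted inequality on the augmented sample; see Harrison~\cite{H} and, for an exact equivalence, Li~\cite[Proposition~3]{Li}. Supplement~\ref{app:closed} shows that the known-propensity interval of \cite{S} is weighted CP for a rescaled score. Together with \cite{TBCR}, this gives another, longer proof of Theorem~\ref{thm:known}.

\textbf{CP for causal quantities:} Lei and Cand\`es~\cite{LC} apply weighted CP to binary treatments, and Verhaeghe et al.~\cite{VJV} use kernel weights for continuous ones. Our treatment of Challenge~(b) is the worst-case reweighting of Jin, Ren, and Cand\`es~\cite{JRC} and Yin et al.~\cite{Yin}, specialized to a constant error factor. For Challenge~(c), we transfer coverage through stochastic dominance of scores, as Alaa et al.~\cite{Alaa} do for pseudo-outcomes. Delbianco and Tohm\'e~\cite{DT} also pass from a neighborhood to a point using smoothness, with a loss in coverage where we enlarge the scores. Proposition~\ref{prop:impossible} adapts the impossibility arguments of Vovk~\cite{V} and Lei and Wasserman~\cite{LW}.

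\textbf{Research gap:} We know of no earlier proof for the intervals of \cite{S} that uses feasibility alone, and of no earlier counterexample to their statements.

\section{Problem formulation}

\textbf{Notation:} We condition on the training data, so the outcome model $\phi$ and the propensity estimate $\hat\pi$ are fixed. The calibration data are $D_C=(X_i,A_i,Y_i)_{i\le n}$, with confounders $X_i$, treatments $A_i$ in an interval $\mathcal A$, and real outcomes $Y_i$. The new unit has index $n+1$. We abbreviate its confounders by $X$ and its potential outcomes by $Y(a)$. A score is a measurable function $s\ge0$, for example $s(x,a,y)=|y-\phi(x,a)|$, and $S_i:=s(X_i,A_i,Y_i)$.

\textbf{Setting:} As in the proofs of \cite{S}, the $n+1$ units are exchangeable when nobody intervenes. We assume \emph{consistency}, $Y_i=Y_i(A_i)$, and \emph{positivity}, $\pi(a\mid x)>0$ on $\mathcal A$. We also assume \emph{unconfoundedness}: given $X$, the treatment $A_{n+1}$ has density $\pi(\cdot\mid X)$ and is independent of $(D_C,Y(\cdot))$. The usual i.i.d.\ model is a special case.

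A soft intervention replaces $A_{n+1}$ by a treatment $A^*$ that has density $\tilde\pi(\cdot\mid X)$ on $\mathcal A$ and the same conditional independence. Put $f:=\tilde\pi/\pi$. For every measurable $H\ge0$,
\begin{equation}\label{eq:shift}
\E\big[H(D_C,X,A^*,Y(A^*))\big]
=\E\big[f(A_{n+1},X)\,H(D_C,X,A_{n+1},Y_{n+1})\big],
\end{equation}
because both sides equal $\E\int_{\mathcal A} H(D_C,X,a,Y(a))\,\tilde\pi(a\mid X)\,da$. In particular, $\E[f(A_{n+1},X)]=1$.

\textbf{Our objective:} Given $\alpha\in(0,1)$, we want intervals that contain $Y(A^*)$, or $Y(a^*)$ for a fixed $a^*\in\mathcal A$, with probability at least $1-\alpha$.

\section{Coverage of CP intervals for continuous treatments}

\textbf{High-level outline:} One lemma serves both scenarios. Fix a level $\gamma\in(0,1)$ and a weight function $w\ge0$ with $\E[w(A_1,X_1)]<\infty$. For a test point $(x,a)$, put $w_i:=w(A_i,X_i)$ for $i\le n$ and $w_{n+1}:=w(a,x)$. For an imputed score $S\in\mathbb R$, let $\eta^S$ solve
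\begin{equation}\label{eq:program}
\max_{\eta\in[-\gamma,\,1-\gamma]^{n+1}}\ \inf_{\theta>0}\
\sum_{i=1}^n\eta_i(S_i-\theta w_i)+\eta_{n+1}(S-\theta w_{n+1}),
\end{equation}
and define
\begin{equation}\label{eq:interval}
S^*(x,a):=\sup\{S:\eta^S_{n+1}<1-\gamma\},\qquad
C(x,a):=\{y: s(x,a,y)\le S^*(x,a)\}.
\end{equation}
As in \cite{GCC,S}, the solver is measurable and does not depend on the ordering of the data: permuting the $n+1$ score--weight pairs permutes $\eta^S$. The maximizer of least Euclidean norm is one such choice.

\begin{lemma}[Feasibility implies coverage]\label{lem:main}
Take $(X,A_{n+1})$ as the test point, and let $I:=\ind\{S_{n+1}>S^*(X,A_{n+1})\}$. Then
\[
\E[w_{n+1}I]\le\gamma\,\E[w_{n+1}].
\]
\end{lemma}

\begin{proof}
Let $\eta:=\eta^{S_{n+1}}$. We have $\sum_{i=1}^{n+1}w_i\eta_i\le0$, since otherwise the infimum in \eqref{eq:program} is $-\infty$, whereas the zero vector achieves $0$. By exchangeability, the $n+1$ summands have the same mean, so $\E[w_{n+1}\eta_{n+1}]\le0$.

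If $I=1$, then $\eta_{n+1}=1-\gamma$ by the definition of $S^*$. As $\eta_{n+1}\ge-\gamma$ always holds, we get $I\le\gamma+\eta_{n+1}$. Multiply by $w_{n+1}$ and take expectations.
\end{proof}

\subsection{Scenario 1: Known propensity score}

\begin{theorem}[Coverage for a known policy]\label{thm:known}
For any soft intervention, take $w=\tilde\pi/\pi$ and $\gamma=\alpha$. Then
\[
P\big(Y(A^*)\in C(X,A^*)\big)\ge1-\alpha.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:shift}, the miscoverage probability is $\E[w_{n+1}I]$, and $\E[w_{n+1}]=1$. Apply Lemma~\ref{lem:main}.
\end{proof}

\textbf{Relation to Theorem 4.2:} Schr\"oder et al.\ represent their intervention by $\tilde\pi(a\mid x)=\pi(a+\Delta\mid x)$. With this choice, \eqref{eq:program} and \eqref{eq:interval} are their problem and their threshold, and Theorem~\ref{thm:known} is the tilted coverage inequality derived in their Supplement~D.2.

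Their printed statement departs from this inequality in two ways. First, it speaks of $A^*=A+\Delta$, whose density is $\pi(a-\Delta\mid x)$. Second, it evaluates the test weight at the treatment \emph{before} the shift. Theorem~\ref{thm:known} covers $A^*=A+\Delta$ as well, with the weight $w(a,x)=\pi(a-\Delta\mid x)/\pi(a\mid x)$ evaluated at $A^*$. The literal version is false (Proposition~\ref{prop:literal}).

\subsection{Scenario 2: Unknown propensity score}

We keep the error bound of \cite{S}.

\medskip\noindent
\textbf{Assumption 1.} \emph{For a given $M\ge1$, we have $1/M\le\hat\pi(a\mid x)/\pi(a\mid x)\le M$ for all $x$ and all $a\in\mathcal A$.}
\medskip

We need a soft intervention concentrated near $a^*$ and a computable weight $w$ such that $f=\tilde\pi/\pi$ satisfies
\begin{equation}\label{eq:sandwich}
w/M\le f\le Mw.
\end{equation}
Assumption~1 gives \eqref{eq:sandwich} for each of the following choices.
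\begin{itemize}
\item \textbf{Gaussian kernel,} as in \cite{S}. Fix $\sigma>0$, let $\tilde\pi$ be the density of $N(a^*,\sigma^2)$ conditioned on $\mathcal A$, and put $w=\tilde\pi/\hat\pi$. The user can draw $A^*$.
\item \textbf{Window.} Fix $h>0$ and $B:=\mathcal A\cap[a^*-h,a^*+h]$. Let $\tilde\pi$ be $\pi$ conditioned on $B$, so that $f(a,x)=\ind_B(a)/\int_B\pi(b\mid x)\,db$. Put $w(a,x)=\ind_B(a)/\int_B\hat\pi(b\mid x)\,db$. Since $w(\cdot,x)$ is constant on $B$, we have $S^*(X,A^*)=S^*(X,a^*)$, and no draw is needed.
\end{itemize}

For hard interventions, we replace the qualitative H\"older condition of \cite{S} by a quantitative one. Proposition~\ref{prop:impossible} shows that some strengthening is unavoidable.

\medskip\noindent
\textbf{Assumption 2.} \emph{For given $L\ge0$, $\beta>0$ and every $a\in\mathcal A$, the conditional laws of $Y(a)$ and $Y(a^*)$ given $(D_C,X)$ have a coupling under which the two differ by at most $L|a-a^*|^\beta$.}
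\medskip

This holds if the individual dose-response curves are $(L,\beta)$-H\"older. For i.i.d.\ units, it also holds if $Y(a)=m(X,a)+\varepsilon_a$, where $m(x,\cdot)$ is $(L,\beta)$-H\"older and the law of $\varepsilon_a$ given $X$ does not depend on $a$.

\begin{theorem}[Coverage for an unknown policy]\label{thm:unknown}
Suppose that \eqref{eq:sandwich} holds, and take
\[
\gamma=\frac{\alpha}{\alpha+M^2(1-\alpha)}.
\]
\begin{enumerate}
\item[(i)] For every score, $P\big(Y(A^*)\in C(X,A^*)\big)\ge1-\alpha$.
\item[(ii)] Under Assumption~2, use the score $s(x,a,y)=|y-\phi(x,a^*)|+L|a-a^*|^\beta$. Then
\[
P\big(|Y(a^*)-\phi(X,a^*)|\le S^*(X,A^*)\big)\ge1-\alpha.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Evaluate $f$ and $w$ at $(A_{n+1},X)$. For this $\gamma$, Lemma~\ref{lem:main} rearranges to $M^2(1-\alpha)\E[wI]\le\alpha\E[w(1-I)]$. Hence
\[
(1-\alpha)\E[fI]\le(1-\alpha)M\,\E[wI]\le\frac{\alpha}{M}\,\E[w(1-I)]\le\alpha\,\E[f(1-I)].
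\]
Thus $\E[fI]\le\alpha\E[f]=\alpha$. By \eqref{eq:shift}, $\E[fI]$ is the miscoverage probability.

(ii) Fix $a$ and condition on $(D_C,X)$, which fixes $S^*(X,a)$. Under the coupling in Assumption~2, the triangle inequality gives $|Y(a^*)-\phi(X,a^*)|\le s(X,a,Y(a))$. Therefore
\[
P\big(|Y(a^*)-\phi(X,a^*)|\le S^*(X,a)\mid D_C,X\big)\ge P\big(Y(a)\in C(X,a)\mid D_C,X\big).
\]
Integrate against $\tilde\pi(a\mid X)\,da$, take expectations, and apply (i).
\end{proof}

These guarantees are not vacuous. By Supplement~\ref{app:closed}, the threshold is finite exactly when $w_{n+1}\le\gamma\sum_{i\le n+1}w_i$. For i.i.d.\ units and fixed $w$, the law of large numbers shows that this event has probability tending to one.

\section{Counterexamples}

We now show why the printed statements had to be changed. The proofs in the previous section do not depend on these results.

\subsection{Results for hard interventions}

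\textbf{The printed statement:} After eliminating the slack variables $u_i=(S_i-g_i)^+$ and $v_i=(g_i-S_i)^+$, the problem in Theorem~4.5 is
\begin{equation}\label{eq:printed}
\min_{\sigma>0,\ 1/M\le c\le M}\ \sum_{i=1}^{n+1}\Big[(1-\alpha)(S_i-g_i)^++\alpha(g_i-S_i)^+\Big],
\qquad g_i:=\frac{c\,K\big((a_i-a^*)/\sigma\big)}{\sigma\,\hat\pi(a_i\mid x_i)}.
\end{equation}
Here $K$ is the standard normal density, the scores are absolute residuals, and $S_{n+1}=S$ is imputed. Let $S^\dagger$ be the supremum of all $S$ whose solution has $v_{n+1}>0$, that is, $g_{n+1}>S$. The theorem asserts that $\phi(X,a^*)\pm S^\dagger$ covers $Y(a^*)$ with probability at least $1-\alpha$.

The statement does not specify $a_{n+1}$. We allow $a_{n+1}=a^*$ as well as a draw from any fixed law. We also allow either a common $c$ or a separate $c_i\in[1/M,M]$ for each unit.

\begin{proposition}[Theorem 4.5 is false]\label{prop:false}
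Fix any $n\ge1$, $M\ge1$, and $\alpha\in(0,1)$. Take i.i.d.\ units with constant confounders, $A\sim\mathrm{Uniform}[-\frac12,\frac12]$, and $Y(a)=\lambda\varepsilon$ for all $a$, where $\lambda>0$ and $\varepsilon\sim N(0,1)$ is independent of $A$. Let $\hat\pi=\pi$, $\phi=0$, and $a^*=0$. Then $P(|Y(0)|\le S^\dagger)\to0$ as $\lambda\to\infty$.
\end{proposition}

\begin{proof}
See Supplement~\ref{app:false}, where we bound $S^\dagger$ by a function of the treatments alone.
\end{proof}

In this example, both fitted models are exact and every dose-response curve is constant. The proof in \cite[Supplement~D.3]{S} breaks at the stationarity equation $\sum_i\eta_if(a_i,x_i)=0$, which it uses for an arbitrary member $f$ of the Gaussian class. This step requires that the optimizer can be moved in the directions $\pm f$ within the class, but the class is closed under neither addition nor scaling. Likewise, Lemma~4.1 quotes \cite[Theorem~2]{GCC} without the hypothesis that the class is linear.

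Changing the algorithm alone cannot repair the theorem. Given a model, define a \emph{perturbation} of it by replacing each $Y_i(a)$ with $Y_i(a)+\xi_i\mu(a)$, where $\mu\in C_c^\infty(\mathbb R)$ and the $\xi_i$ are fresh independent fair signs. Perturbations preserve the propensity score, the identifiability assumptions, and the mean curve $\E[Y(a)\mid X]$. They also preserve the order of smoothness of the individual curves.

\begin{proposition}[Qualitative smoothness is not enough]\label{prop:impossible}
Let a prediction set $C$ be computed measurably from finitely many observed units, the new confounders $X$, the true $\pi$, and independent randomness. If $P(Y(a^*)\in C)\ge1-\alpha$ under every perturbation of a model, then $C$ has infinite expected length under that model.
\end{proposition}

\begin{proof}
See Supplement~\ref{app:impossible}.
\end{proof}

\subsection{Results for soft interventions}

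Read literally, Theorem~4.2 uses the weight $w(a,x)=\pi(a+\Delta\mid x)/\pi(a\mid x)$, evaluates it at the unshifted treatment $A_{n+1}\sim\pi(\cdot\mid X)$, and claims coverage of $Y(A_{n+1}+\Delta)$. Let $\Phi$ denote the standard normal distribution function.

\begin{proposition}[The literal reading of Theorem 4.2 fails]\label{prop:literal}
Take i.i.d.\ units with constant confounders, $A\sim N(0,1)$, and $Y(a)=\varepsilon$ for all $a$, where $\varepsilon$ is a fair sign independent of $A$. Let $\phi=0$ and $\Delta>0$. As $n\to\infty$, the coverage under the literal reading tends to $\Phi(\Phi^{-1}(1-\alpha)-\Delta)<1-\alpha$.
\end{proposition}

\begin{proof}
See Supplement~\ref{app:literal}.
\end{proof}

For $\Delta=1$, a nominal 90\% interval thus has limiting coverage of about 61\%.

\section{Discussion}

\textbf{Limitations:} Theorem~\ref{thm:unknown} concerns a different interval from that of Theorem~4.5. The bandwidth is fixed in advance, the scale $\theta$ is unrestricted, and $M$ enters through the level $\gamma$. Part~(ii) also enlarges the scores and needs Assumption~2, which is stronger than the smoothness assumed in \cite{S}. The user must supply $M$, $L$, and $\beta$. All guarantees are marginal. Our counterexamples concern the theorems of \cite{S} and do not assess the experiments reported there.

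\textbf{Conclusion:} Coverage under a propensity shift follows by averaging the constraint $\sum_iw_i\eta_i\le0$. This handles soft interventions with known or estimated propensity scores. It extends to hard interventions once there is a quantitative link between $Y(a^*)$ and the outcomes at nearby doses.

\begin{thebibliography}{99}
\bibitem{S} M.~Schr\"oder, D.~Frauen, J.~Schweisthal, K.~Hess, V.~Melnychuk, and S.~Feuerriegel. Conformal prediction for causal effects of continuous treatments. \emph{NeurIPS}, 2025. arXiv:2407.03094.
\bibitem{GCC} I.~Gibbs, J.~J. Cherian, and E.~J. Cand\`es. Conformal prediction with conditional guarantees. \emph{J. R. Stat. Soc. B}, 2025. arXiv:2305.12616.
\bibitem{TBCR} R.~J. Tibshirani, R.~F. Barber, E.~J. Cand\`es, and A.~Ramdas. Conformal prediction under covariate shift. \emph{NeurIPS}, 2019.
\bibitem{H} M.~T. Harrison. Conservative hypothesis tests and confidence intervals using importance sampling. \emph{Biometrika}, 2012.
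\bibitem{Li} Z.~Li. Finite-sample optimal conformal prediction sets under covariate shift. arXiv:2610.37866, 2026.
\bibitem{LC} L.~Lei and E.~J. Cand\`es. Conformal inference of counterfactuals and individual treatment effects. \emph{J. R. Stat. Soc. B}, 2021.
\bibitem{VJV} J.~Verhaeghe, J.~Jonkers, and S.~Van Hoecke. Conformal prediction for dose-response models with continuous treatments. arXiv:2409.20412, 2024.
\bibitem{JRC} Y.~Jin, Z.~Ren, and E.~J. Cand\`es. Sensitivity analysis of individual treatment effects: A robust conformal inference approach. \emph{PNAS}, 2023. arXiv:2111.12161.
\bibitem{Yin} M.~Yin, C.~Shi, Y.~Wang, and D.~M. Blei. Conformal sensitivity analysis for individual treatment effects. \emph{J. Amer. Statist. Assoc.}, 2024.
\bibitem{Alaa} A.~Alaa, Z.~Ahmad, and M.~van der Laan. Conformal meta-learners for predictive inference of individual treatment effects. \emph{NeurIPS}, 2023.
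\bibitem{DT} F.~Delbianco and F.~Tohm\'e. Localized conformal inference for individual treatment effects. arXiv:2608.09612, 2026.
\bibitem{V} V.~Vovk. Conditional validity of inductive conformal predictors. \emph{ACML}, 2012.
\bibitem{LW} J.~Lei and L.~Wasserman. Distribution-free prediction bands for non-parametric regression. \emph{J. R. Stat. Soc. B}, 2014.
\end{thebibliography}

\appendix

\section{Additional theoretical results}\label{app:closed}

The threshold \eqref{eq:interval} has a closed form. The coverage arguments do not use it.

\begin{lemma}[Closed form]\label{lem:closed}
Suppose that $w_{n+1}>0$. With $\inf\emptyset=\infty$, put
\[
W:=\sum_{i\le n+1}w_i,\qquad
T(t):=w_{n+1}+\sum_{i\le n}w_i\ind\{S_i>tw_i\},\qquad
q:=\inf\{t\ge0:T(t)\le\gamma W\}.
\]
Then $S^*=q\,w_{n+1}$, whichever maximizers the solver selects.
\end{lemma}

\begin{proof}
Write $S_{n+1}=S=tw_{n+1}$ and $p_i=\eta_i+\gamma$. The infimum in \eqref{eq:program} is $\sum_i\eta_iS_i$ if $\sum_iw_i\eta_i\le0$, and $-\infty$ otherwise. So \eqref{eq:program} is the fractional knapsack problem of maximizing $\sum_ip_iS_i$ over $p\in[0,1]^{n+1}$ subject to $\sum_ip_iw_i\le\gamma W$. Indices with $w_i=0$ decouple, and we drop them. Let $p$ be a maximizer. Raising $p_{n+1}$ by $\delta/w_{n+1}$ and lowering $p_i$ by $\delta/w_i$ preserves $\sum_jp_jw_j$ and changes the objective by $\delta(t-S_i/w_i)$.

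Let $t>q$ and suppose that $p_{n+1}<1$. The constraint is tight, since otherwise raising $p_{n+1}$ would improve the objective. The exchange above forces $p_i=0$ whenever $S_i<tw_i$. For $t'\in(q,t)$ we obtain the contradiction
\[
\gamma W=\sum_ip_iw_i<w_{n+1}+\sum_{i\le n}w_i\ind\{S_i\ge tw_i\}\le T(t')\le\gamma W.
\]

Let $0\le t<q$ and suppose that $p_{n+1}=1$. The reverse exchange forces $p_i=1$ whenever $S_i>tw_i$. Hence $\sum_ip_iw_i\ge T(t)>\gamma W$, again a contradiction. Finally, $t<0$ gives $p_{n+1}=0$. Thus $p_{n+1}=1$ for $t>q$, and $p_{n+1}<1$ for $t<q$.
\end{proof}

In other words, $q$ is the weighted conformal quantile of \cite{TBCR} for the score $s/w$. It can be computed by one sort, and it is finite exactly when $w_{n+1}\le\gamma W$. In Theorems~\ref{thm:known} and~\ref{thm:unknown}, the test weight $w(A^*,X)$ is positive almost surely.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:false}}\label{app:false}

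Almost surely, $a_i\ne0$ and $S_i>0$ for all $i\le n$. With $z_i:=a_i/\sigma$, we have
\[
g_i=\frac{c_i}{\sigma}K(z_i),\qquad
\sigma\,\partial_\sigma g_i=\frac{c_i}{\sigma}(z_i^2-1)K(z_i).
\]
Put $\kappa:=\sup_z|z|(1+z^2)K(z)<\infty$. Whenever $a_i\ne0$, we have $1/\sigma=|z_i|/|a_i|$, and so
\begin{equation}\label{eq:bounds}
g_i\le M\kappa/|a_i|,\qquad |\sigma\,\partial_\sigma g_i|\le M\kappa/|a_i|.
\end{equation}

\paragraph{Existence of a solution.} Let $S>0$. As $\sigma\to\infty$, the objective in \eqref{eq:printed} tends to $(1-\alpha)\sum_iS_i$. As $\sigma\to0$, it tends to the same value if $a_{n+1}\ne0$, and to $\infty$ otherwise. These limits are uniform in the $c_i$. For large finite $\sigma$, the objective equals $(1-\alpha)\sum_i(S_i-g_i)$, which is strictly smaller. Hence the minimum is attained.

\paragraph{Bound on the threshold.} Consider a minimizer, even a local one, with $g_{n+1}>S$. If $a_{n+1}\ne0$, then \eqref{eq:bounds} gives $S<M\kappa/|a_{n+1}|$.

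If $a_{n+1}=0$, then $\sigma\,\partial_\sigma g_{n+1}=-g_{n+1}$. Near the minimizer, the last summand of \eqref{eq:printed} equals $\alpha(g_{n+1}-S)$, and every other summand is $1$-Lipschitz in its $g_i$. The right derivative of the objective in $\sigma$ is non-negative. Multiplying it by $\sigma$ and using \eqref{eq:bounds} yields
\[
0\le-\alpha g_{n+1}+\sum_{i\le n}M\kappa/|a_i|.
\]
In both cases, therefore,
\[
S^\dagger\le R:=\frac{M\kappa}{\alpha}\sum_{i\le n+1:\ a_i\ne0}\frac1{|a_i|}.
\]

\paragraph{Coverage.} The variable $R$ is finite and does not depend on $\lambda$. Since $\varepsilon\ne0$ almost surely, the coverage is at most $P(\lambda|\varepsilon|\le R)$, which tends to $0$. \qed

\subsection{Proof of Proposition~\ref{prop:impossible}}\label{app:impossible}

Let $b$ be a smooth function supported in $[-1,1]$ with $b(0)=1$. For $y\in\mathbb R$ and $h>0$, perturb by $\mu(a)=y\,b((a-a^*)/h)$. The target becomes $Y(a^*)+\xi y$, where $\xi$ is the sign of the new unit. The observed data, and hence $C$, are unchanged unless some observed treatment lies within $h$ of $a^*$. So the set $C$ computed in the original model satisfies
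\[
P\big(Y(a^*)+\xi y\in C\big)\ge1-\alpha-\sum_iP(|A_i-a^*|\le h).
\]
The sum is finite and the treatments have densities, so it vanishes as $h\to0$. By Tonelli's theorem,
\[
\E[\mathrm{length}(C)]=\int_{\mathbb R}P\big(Y(a^*)+\xi y\in C\big)\,dy\ge\int_{\mathbb R}(1-\alpha)\,dy=\infty.
\]
This proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:literal}}\label{app:literal}

All scores equal $1$, and $w(a)=\exp(-\Delta a-\Delta^2/2)$ is strictly decreasing. By Lemma~\ref{lem:closed} with $\gamma=\alpha$, the outcome is covered exactly when $1/w(A_{n+1})\le q$. For fixed $b\in\mathbb R$, the law of large numbers gives
\[
\frac{T(1/w(b))}{W}
=\frac{w_{n+1}+\sum_{i\le n}w_i\ind\{A_i>b\}}{W}
\longrightarrow\int_b^\infty K(a+\Delta)\,da=1-\Phi(b+\Delta)
\]
in probability. The limit is strictly decreasing in $b$ and equals $\alpha$ at $b_0:=\Phi^{-1}(1-\alpha)-\Delta$. Since $T$ is non-increasing, $q\to1/w(b_0)$ in probability. As $A_{n+1}$ is standard normal, the coverage tends to $P(A_{n+1}\le b_0)=\Phi(b_0)$. \qed

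\end{document}
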